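# A Short Proof of the Theorem on Universal Text-Learners

Claude

*Autonomous unpublished manuscript*

**Abstract** A universal learner identifies every learnable class of languages from text when it is given a set of indices for the class. Stephan and Terwijn proved that the Turing degrees of such learners form the cone above $\mathbf{0}''$, and that a computable learner suffices when the full index set is given. This note gives a simpler proof of these statements. Both positive results come from one computable algorithm, which only enumerates the index set and never decides an inclusion between languages. The lower bound is read off from one explicit family of sets.

## 1 Introduction

In the model of Gold [5], a learner watches an enumeration of a language and has to converge to a grammar for it. Let $\Lambda$ consist of those classes of recursively enumerable languages which some learner, computable or not, identifies in this way. Jain and Sharma [6] proved that no single oracle is strong enough for all classes in $\Lambda$. Stephan and Terwijn [11] therefore supplied the learner with a set $B$ of indices describing the class, and called a learner *universal* if it succeeds for every class in $\Lambda$ and every such description. Their main theorem [11, Theorems 2.2–2.4] is the following.

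**Theorem 1.1** [11]

(a) *There is a computable learner which learns every $\mathcal L\in\Lambda$ when its oracle is the index set $\{e: W_e\in\mathcal L\}$.*

(b) *Every Turing degree $\mathbf a\ge\mathbf 0''$ contains a universal learner.*

(c) *Every universal learner has Turing degree at least $\mathbf 0''$.*

The proof in [11] is the only earlier one known to the author. It starts with an algorithm for (b) that decides inclusions $W_e\subseteq W_{e'}$. To obtain (a), it recovers the inclusion problem from the index set. This requires a search in the limit for an infinite member of the class together with a suitable finite subset, a reduction built from this pair, and a simulation of the first algorithm. A second strategy covers the case that no pair turns up, and the size of the data governs the switch between the two.

None of these steps is needed. The recursively enumerable subsets of a language $W$ are just the sets $W_j\cap W$. Hence the statement "some member of $\mathcal L$ lies between the finite set $D$ and $W$" is existential over the index set. Section 3 uses a single test of this form to refute both the hypotheses that miss some data and those that are too large. The resulting learner treats finite and infinite languages alike and gives (a) and (b) at once.

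The proof of (c) in Section 4 keeps the plan of [11]: lock the learner on a language, add one index to the oracle, and wait for a mind change. Here the simplification lies in the coding. In [11], inclusions are translated into sequences of halting problems. These are then assembled into languages that depend on the locking sequence, with indices padded away from the oracle queries. Below, one family defined in advance replaces this construction.

Section 2 contains the two classical tools, with proofs. They are the locking sequences of Blum and Blum [3] and the tell-tales of Angluin [1]. In related work, de Jongh and Kanazawa [7] extended Angluin's characterization to uniformly recursively enumerable families, and Baliga, Case and Jain [2] studied the synthesis of learners from an index of a family. Cipriani, Ritter and San Mauro [4] extended both tools to learning up to an equivalence relation; their notion of universality is a different one.

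The notation follows Soare [10]. $W_e$ is the $e$-th recursively enumerable set, $W_{e,n}$ is the part enumerated in $n$ steps, and $K$ is the halting problem. The sets $\mathrm{Tot}=\{e:W_e=\mathbb N\}$ and $\{\langle i,j\rangle:W_i=W_j\}$ are $\Pi_2$-complete and have degree $\mathbf 0''$. A *language* is a recursively enumerable set. A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs, where $\#$ denotes a pause. $L^*$ is the set of finite strings over $L\cup\{\#\}$, and $range(\sigma)$ is the set of numbers occurring in $\sigma$.

## 2 Locking Sequences and Tell-Tales

A learner $M$ is an oracle machine whose control may be nonrecursive, and its Turing degree is that of the control. Thus, if $A$ has the degree of $M$, then $M^B(\sigma)$ is partial computable in $A\oplus B$, uniformly in $B$ and $\sigma$. In particular, a halting computation reads only finitely much of $B$.

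**Definition 2.1** $M^B$ *learns* $L$ if for every text $T$ for $L$ there is an index $i$ of $L$ such that $M^B(\sigma)=i$ for almost all prefixes $\sigma$ of $T$. It learns a class if it learns each member. $M$ is *universal* if $M^B$ learns $\{W_e:e\in B\}$ whenever this class belongs to $\Lambda$.

The next lemma is the locking sequence lemma [3] with a varying oracle, as in [11, statement (4)]. The topological view of locking sequences is well known; see [8, 9]. The Baire category theorem is used in this form: if a nonempty $G_\delta$ subspace of a complete metric space is covered by countably many relatively closed sets, then one of them has nonempty relative interior.

**Lemma 2.2** *Let $\mathcal B$ be a nonempty closed subset of Cantor space, and let $M^B$ learn $L$ for all $B\in\mathcal B$. Then there are an index $i$ of $L$, a string $\sigma\in L^*$, a set $C\in\mathcal B$ and a number $b$ such that, for every $B\in\mathcal B$ agreeing with $C$ below $b$,*

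$$\text{there is no }\tau\in L^*\text{ with }M^B(\sigma\tau)\!\downarrow\ \neq i. \tag{1}$$

**Proof** Let $X$ be the space of pairs $(B,T)$ where $B\in\mathcal B$ and $T$ is a text for $L$. It is a nonempty $G_\delta$ subspace of $\mathcal B\times(L\cup\{\#\})^{\mathbb N}$, since each requirement "$x$ occurs in $T$" is open. For an index $i$ of $L$ and a number $n$, let $X_{i,n}$ contain those pairs for which $M^B$ outputs nothing other than $i$ on prefixes of $T$ longer than $n$. These sets are closed in $X$ and cover it.

So some $X_{i,n}$ contains a nonempty basic open set, given by conditions "$B$ agrees with $C$ below $b$" and "$T$ begins with $\sigma$". Extend $\sigma$ within $L^*$ so that $|\sigma|>n$. Then (1) holds, because every $\sigma\tau\in L^*$ is a prefix of a text for $L$. ∎

A *tell-tale* for $L\in\mathcal L$ is a finite set $D\subseteq L$ such that no $H\in\mathcal L$ satisfies $D\subseteq H\subsetneq L$.

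**Fact 2.3** [1, 9] *If $\mathcal L\in\Lambda$, then every $L\in\mathcal L$ has a tell-tale.*

**Proof** Apply Lemma 2.2 to $L$ and a learner for $\mathcal L$ that ignores its oracle. Suppose that $H\in\mathcal L$ and $range(\sigma)\subseteq H\subseteq L$. On a text for $H$ beginning with $\sigma$, the learner can converge only to $i$, so $H=L$. Thus $range(\sigma)$ is a tell-tale. ∎

## 3 Learning From Enumerated Index Sets

Say that a set $E$ *enumerates* the set $\{k:(\exists s)\,[\langle k,s\rangle\in E]\}$. The following theorem contains both positive parts of Theorem 1.1.

**Theorem 3.1** *There is a computable learner $M$ such that $M^E$ learns $\mathcal L$ whenever every member of $\mathcal L$ has a tell-tale and $E$ enumerates the index set $I$ of $\mathcal L$.*

**Proof** Fix an effective list of all pairs $(i,D)$, where $i$ is a number and $D$ is an explicitly given finite set. Let $L\in\mathcal L$ be the language whose text is presented. Call $(i,D)$ a *candidate* if

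$$i\in I\ \wedge\ D\subseteq W_i\cap L, \tag{2}$$

and call it *refuted* if

$$(\exists x\in W_i\cup L)\,(\exists H\in\mathcal L)\,[D\subseteq H\subseteq W_i-\{x\}]. \tag{3}$$

An index of $L$ together with a tell-tale for $L$ is an unrefuted candidate. Conversely, every unrefuted candidate $(i,D)$ has $W_i=L$. Indeed, an element $x\in L-W_i$ would refute it with $H=W_i$, so $L\subseteq W_i$. Then an element $x\in W_i-L$ would refute it with $H=L$.

It remains to find an unrefuted candidate in the limit. Take a computable function $h$ with

$$W_{h(i,j,x)}=W_j\cap(W_i-\{x\}).$$

As $j$ varies, these sets run through all recursively enumerable subsets of $W_i-\{x\}$. So (3) is equivalent to

$$(\exists x\in W_i\cup L)\,(\exists j)\,[h(i,j,x)\in I\ \wedge\ D\subseteq W_{h(i,j,x)}]. \tag{4}$$

Both (2) and (4), when true, are witnessed by finitely many positive facts about $I$, $L$ and the sets $W_k$. Call such a condition *confirmed* at a string $\sigma$ of length $n$ if it holds with $x,j\le n$ after replacing $L$ by $range(\sigma)$, each $W_k$ by $W_{k,n}$, and $I$ by $\{k:(\exists s\le n)\,[\langle k,s\rangle\in E]\}$. This is decidable from $\sigma$ and $E$. On a text for $L$, a true condition is confirmed at almost all prefixes and a false one at none. The learner is the following.

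> On input $\sigma$, take the earliest of the first $|\sigma|$ pairs $(i,D)$ for which (2) is confirmed and (4) is not, and output $i$. If there is no such pair, output "?".

Let $(i,D)$ be the first unrefuted candidate. Each of the finitely many earlier pairs either fails (2) or satisfies (4), so from some point on it is never taken. Hence $M^E$ converges to $i$, which is an index of $L$. ∎

**Proof of Theorem 1.1 (a) and (b)** If $B$ is the index set of $\mathcal L\in\Lambda$, run $M$ with $E=\{\langle k,s\rangle:k\in B\}$. By Fact 2.3 and Theorem 3.1, this gives (a).

If it is only known that $\mathcal L=\{W_e:e\in B\}$, run $M$ with

$$E=\{\langle k,s\rangle: s\in B\ \wedge\ W_k=W_s\}.$$

This set enumerates the index set of $\mathcal L$ and is uniformly computable from $B\oplus\emptyset''$. So there is a universal learner computable in $\mathbf 0''$. To give it exactly the degree of a set $A\ge_T\emptyset''$, let it output $A(x)$ on the string consisting of the single number $x$. This change affects no limit. ∎

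Theorem 3.1 also gives the converse of Fact 2.3, since a noncomputable learner can have $E$ built in. In particular, $\Lambda$ contains the following classes.

- *Inclusion-free classes*, in which no member is a proper subset of another. Here the empty set is a tell-tale for every member.
- *Finite classes.* Here a tell-tale for $L$ is obtained by choosing one element of $L-H$ for each member $H\subsetneq L$.

## 4 Deciding Totality With a Universal Learner

Call $\{\langle e,x\rangle:x\in\mathbb N\}$ the $e$-th *column*. The lower bound uses the sets

$$U=\{\langle d,x\rangle:x\in W_d\},\qquad V_e=\{\langle d,x\rangle\in U:d<e\}\cup\{\langle e,x\rangle:x\in\mathbb N\}.$$

So $V_e$ arises from $U$ by filling the $e$-th column and erasing all later ones. Since $U$ meets infinitely many columns, it is contained in no $V_e$. If $e\in\mathrm{Tot}$, then $V_e\subsetneq U$. If $e\notin\mathrm{Tot}$, then the $e$-th column has an element outside $U$, and this element belongs to $V_e$ but to no other $V_d$. Therefore the class $\{U\}\cup\{V_e:e\notin\mathrm{Tot}\}$ is inclusion-free.

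Fix an index $u$ of $U$ and a computable function $v$ with $W_{v(e)}=V_e$. The sets $V_e$ are distinct, so $v$ is one-one.

**Proof of Theorem 1.1 (c)** Let $M$ be universal, and let $\mathcal B$ be the closed set of all $B$ with

$$u\in B\subseteq\{u\}\cup\{v(e):e\notin\mathrm{Tot}\}.$$

Each such $B$ describes an inclusion-free class containing $U$, so $M^B$ learns $U$. Take $i,\sigma,C,b$ from Lemma 2.2 with $L=U$. Replacing $C$ by $\{u\}\cup\{k\in C:k<b\}$, one may assume that $C$ is finite.

Almost all $e$ satisfy $v(e)\ge b$ and $range(\sigma)\subseteq V_e$. For these $e$,

$$e\in\mathrm{Tot}\ \Leftrightarrow\ (\exists\tau\in U^*)\,[M^{C\cup\{v(e)\}}(\sigma\tau)\!\downarrow\ \neq i]. \tag{5}$$

Indeed, if $e\notin\mathrm{Tot}$, then $C\cup\{v(e)\}$ lies in $\mathcal B$ and agrees with $C$ below $b$, so the right side fails by (1). If $e\in\mathrm{Tot}$, take a text for $V_e$ beginning with $\sigma$. All its prefixes lie in $U^*$. The oracle $C\cup\{v(e)\}$ describes a finite class containing $V_e$, so the learner converges on this text to an index of $V_e$. That index differs from $i$, since $V_e\ne U$. This proves (5).

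The last step is the same as in [11]. By (5), $\mathrm{Tot}$ is recursively enumerable in $M$. So is $\overline K$, because $\overline K\le_m\mathrm{Tot}$, and hence $M$ computes $K$. The complement of $\mathrm{Tot}$ is recursively enumerable in $K$, and thus in $M$. Therefore $M$ computes $\mathrm{Tot}$. ∎

The proof uses less than universality. The degree $\mathbf 0''$ is already necessary for a learner that handles all finite classes and all inclusion-free classes, even when its oracle contains exactly one index for each language of the class.
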